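\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Minimax Regret under $L_{p,q}$-Variation Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Wang and Wang determined, up to logarithmic factors, the minimax regret of non-stationary stochastic optimization for smooth and strongly convex losses under an $L_{p,q}$-variation budget. We give a short, self-contained proof of their theorem, which also removes the logarithmic gap. The upper bounds for gradient and function value feedback follow from one recursion for projected gradient descent, without restarts or self-concordant barriers. All lower bounds, including the stationary ones, follow from one integration by parts, without splines, codes or Fano's inequality. We also recover their upper bound for general convex losses.
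\end{abstract}

\section{Introduction}

In non-stationary stochastic optimization, a decision maker tries to follow the minimizer of a changing loss that is seen only through noise. Convex functions $f=(f_1,\dots,f_T)$ on a convex body $\X\subset\mathbb R^d$ are fixed in advance, with minimizers $x_1^*,\dots,x_T^*$. In epoch $t$ a policy $\pi$ plays $x_t\in\X$ and observes a noisy gradient or a noisy value of $f_t$ at $x_t$. Its regret is
\[
R^\pi(f)=\E\sum_{t=1}^T\big[f_t(x_t)-f_t(x_t^*)\big].
\]
\citet{BGZ} studied this problem when the changes of $f_t$ are small in the supremum norm. \citet{CWW}, henceforth CWW, measured the changes instead by
\[
\var_{p,q}(f)=\Big(\frac1T\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_p^q\Big)^{1/q},
\qquad
\|g\|_p=\Big(\frac1{\mathrm{vol}(\X)}\int_\X|g|^p\Big)^{1/p},
\]
with suprema for infinite exponents, and found the optimal regret under the budget $\var_{p,q}(f)\le V_T$. The purpose of this paper is to give a simpler proof of their result.

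\subsection{A motivating example}

The exponents can be guessed from a pricing example. A seller of $d$ goods has a quadratic loss, except for a bump of width $\sqrt h$ and height about $h$ near the best price vector. Ignoring the bump costs about $h$ per epoch. Detecting it takes about $h^{-k}$ epochs, where $k=1$ for gradient feedback and $k=2$ for value feedback. Its $L_p$ norm is about $h^{1+d/(2p)}$, so it can be replaced as fast as it is detected when $V_T=h^{k+1+d/(2p)}$. This suggests a regret of $Th$. Both our upper and our lower bound are organized around this scale $h$.

\subsection{Results and techniques}

\paragraph{Main result (informal).} \emph{For smooth and strongly convex losses, the minimax regret is within a constant factor of $\max\{TV_T^{2p/(4p+d)},\log T\}$ under gradient feedback, and of $\max\{TV_T^{2p/(6p+d)},\sqrt T\}$ under value feedback. For general convex losses and gradient feedback it is $O(\max\{TV_T^{p/(3p+d)},\sqrt T\})$.}

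\medskip
These rates are due to CWW. Our proof differs from theirs in three ways.
\begin{enumerate}
\item CWW restart a policy in batches, bound its regret against stationary benchmarks, and combine a nonlinear affinity lemma with two applications of H\"older's inequality. We prove an affinity bound that is \emph{linear} in $\|f_t-f_s\|_p$. The drift can then be absorbed into a potential that telescopes. The same bound treats general convex losses.
\item For value feedback, CWW use a barrier-regularized algorithm whose analysis needs self-concordance, Newton decrements and a truncation of the noise. We use finite differences along $d$ directions, chosen by increasing a determinant. As in their theorem, the bound does not depend on the shape of $\X$.
\item For the lower bound, CWW combine a cubic spline, its extension to higher dimensions, a constant-weight code, a reduction to testing and Fano's inequality. They quote the $\log T$ and $\sqrt T$ terms from other papers. We give the bump above a random amplitude and bound the error in each epoch directly, which yields all the terms in every dimension.
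\end{enumerate}

\subsection{Related work}

No result from the works below is assumed in our proofs, but several ideas come from them.

\paragraph{Non-stationary optimization.} The closest work is CWW, whose proof is the only one we know for finite $p$. We keep two of their devices: integrating over a shrunken copy of $\X$, and letting a localized perturbation vary gradually within batches. Restarting comes from \citet{BGZ}, who also consider constant step sizes. Contraction arguments for tracking a moving minimizer are standard; see \citet{CDH}. For $p=\infty$ and value feedback, \citet{Wang} adapts to an unknown budget when the minimizers stay a constant distance from the boundary, and \citet{Liu} obtain optimal rates up to logarithms on domains containing a ball of constant radius. \citet{SHW} prove lower bounds for momentum methods under a related budget.

\paragraph{Gradient estimation.} Stochastic finite differences go back to \citet{KW}. Our estimator uses one evaluation per epoch, as does that of \citet{FKM}; CWW use the algorithm of \citet{HL}. Our directions form a barycentric spanner, computed by the exchange procedure of \citet{AK}. In noiseless optimization, \citet{HR} observed that a gradient interpolated from feasible points need only be accurate along feasible directions. We combine this with a slight thickening of $\X$, which keeps the variance bounded where $\X$ is thin.

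\paragraph{Lower bounds.} Perturbing a quadratic by a rescaled bump is classical \citep{PT}. Our integration by parts is the usual proof of the van Trees inequality \citep{GL}, which \citet{KZ} used to bound regret in dynamic pricing.

\subsection{Notations and basic properties of $\var_{p,q}$}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $P_\X$ for the Euclidean projection onto $\X$. When $p=\infty$, exponents are read as limits. The parameter $q$ enters only through the power mean inequality
\begin{equation}\label{eq:mono}
\frac1T\sum_{t<T}\|f_{t+1}-f_t\|_p\le\var_{p,q}(f)\le\max_{t<T}\|f_{t+1}-f_t\|_p .
\end{equation}

Section~\ref{sec:form} gives the assumptions, and Section~\ref{sec:main} the theorems and policies. Section~\ref{sec:upper} proves the main upper bound and Section~\ref{sec:concl} concludes. The lower bound and the general convex case are proved in Appendices~\ref{app:lower} and~\ref{app:convex}.

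\section{Problem formulation}\label{sec:form}

The domain $\X$ is compact and convex with non-empty interior, and each $f_t$ is convex and differentiable on $\X$. A policy chooses $x_t$ as a measurable function of a random seed and the earlier observations $\phi_1,\dots,\phi_{t-1}$. We index the two feedback models by $k$:
\begin{itemize}
\item[-] \emph{Noisy gradient feedback} ($k=1$): $\phi_t=\nabla f_t(x_t)+\varepsilon_t$.
\item[-] \emph{Noisy function value feedback} ($k=2$): $\phi_t=f_t(x_t)+\varepsilon_t$.
\end{itemize}
Given the seed and the past, each coordinate of $\varepsilon_t$ has mean zero and variance at most $\sigma^2$. This includes the sub-Gaussian noise of CWW. Their remaining assumptions are as follows, for all $t$ and all $x,x'\in\X$.
\begin{enumerate}
\item[(A1)] The diameter of $\X$ is at most $D$.
\item[(A2)] $|f_t(x)|\le H$ and $\|\nabla f_t(x)\|\le H$.
\item[(A3)] The minimizer $x_t^*$ is unique and $\mathbb B(x_t^*,\nu/T)\subseteq\X$, where $\nu>0$.
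\item[(A4)] $f_t(x')\le f_t(x)+\ip{\nabla f_t(x)}{x'-x}+\frac L2\|x'-x\|^2$.
\item[(A5)] $f_t(x')\ge f_t(x)+\ip{\nabla f_t(x)}{x'-x}+\frac M2\|x'-x\|^2$, where $0<M\le L$.
\end{enumerate}
The class $\mathcal F_{p,q}(V_T)$ consists of the sequences with $\var_{p,q}(f)\le V_T$ that satisfy the assumptions in force. Throughout, $T\ge2$, $0\le V_T\le1$ and $1\le p,q\le\infty$.

Write $G_t=f_t-f_t(x_t^*)\ge0$. Under (A3)--(A5) we have $\nabla f_t(x_t^*)=0$, and so
\begin{equation}\label{eq:growth}
\tfrac M2\|x-x_t^*\|^2\le G_t(x)\le\tfrac L2\|x-x_t^*\|^2,
\qquad
\|\nabla f_t(x)\|\le L\|x-x_t^*\|.
\end{equation}
The last inequality uses the standard fact that $\nabla f_t$ is $L$-Lipschitz. (Both $f_t$ and $\frac L2\|\cdot\|^2-f_t$ are convex, so mollifications of $f_t$ have Hessians between $0$ and $LI$.)

In the upper bounds, $O(\cdot)$ hides only a polynomial in $d,D,H,L,1/M,\sigma$.

\section{Main results}\label{sec:main}

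The three theorems are numbered as in the arXiv version of CWW. Put
\[
\mathcal R_1=\max\big\{TV_T^{2p/(4p+d)},\log T\big\},
\qquad
\mathcal R_2=\max\big\{TV_T^{2p/(6p+d)},\sqrt T\big\}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Assume (A1)--(A5). In feedback model $k\in\{1,2\}$, the computationally efficient policy of Section~\ref{sec:policy} satisfies
\[
\sup_{f\in\mathcal F_{p,q}(V_T)}R^\pi(f)=O(\mathcal R_k).
\]
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Assume (A1)--(A5) with $L>M$ and $H>M\max\{D,D^2/2\}$, and let $r$ be the inradius of $\X$. Let the noise coordinates be independent $\mathcal N(0,\sigma^2)$ variables, $\sigma>0$. There is $c_0>0$, depending only on $d,r,D,\nu,H,L,M,\sigma$, such that in feedback model $k\in\{1,2\}$ and for all $T>\nu/r$,
\[
\inf_\pi\sup_{f\in\mathcal F_{p,q}(V_T)}R^\pi(f)\ge c_0\mathcal R_k .
\]
\end{theorem}

\begin{remark}[Comparing with CWW]
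Their upper bound has extra factors polynomial in $\log T$ and $\log V_T$, and depends on $\nu$. They prove their lower bound on the standard simplex, with $\sigma=1$, $D=M=2$ and particular values $H\ge16$, $L\ge26$. Theorem~\ref{thm:lower} includes that setting, in which $r$ depends only on $d$. Some conditions on the parameters are unavoidable. If $T<\nu/r$, no function satisfies (A3). If $L=M$, the losses differ by affine functions, on which all $L_p$ norms are equivalent, so the better rate for $p=\infty$ is attainable.
\end{remark}

\subsection{Policies}\label{sec:policy}

Define a target accuracy $h$, a memory length $n_t$ and a current accuracy $h_t$ by
\begin{equation}\label{eq:param}
h=\max\Big\{V_T^{1/(k+1+d/(2p))},\,T^{-1/k}\Big\},
\qquad
n_t=\min\Big\{\frac{t+1}2,\,h^{-k}\Big\},
\qquad
h_t=n_t^{-1/k}.
\end{equation}
Note that $n_t\ge1$ and $h\le h_t\le1$ for $t\ge1$. In both models the policy starts at any $y_1\in\X$ and updates
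\begin{equation}\label{eq:sgd}
y_{t+1}=P_\X\Big(y_t-\frac2{Mn_t}\,g_t\Big).
\end{equation}
With gradient feedback it plays $x_t=y_t$ and takes $g_t=\phi_t$. With value feedback it obtains $x_t$ and $g_t$ as follows. For a basis $v_1,\dots,v_d$ of $\mathbb R^d$, let $a_1,\dots,a_d$ denote the dual basis, so that $\ip{a_i}{v_j}=\mathbf 1\{i=j\}$.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
\textsc{Finite differences}: parameters $\delta=\sqrt{h_t}$ and $\kappa=M/(16dL)$.
\begin{enumerate}
\item Let $W=\{w:\|w\|\le\delta,\ \mathrm{dist}(y_t+w,\X)\le\kappa\delta\}$.
\item Start from $v_i=\kappa\delta e_i$. While $|\ip{a_i}{w}|>2$ for some $i$ and some $w\in W$, replace $v_i$ by $w$ and update the dual basis.
\item Put $v_0=0$ and $a_0=-\sum_{i=1}^da_i$. Draw $I$ uniformly from $\{0,\dots,d\}$, play $x_t=P_\X(y_t+v_I)$, and take $g_t=(d+1)\phi_t\,a_I$.
\end{enumerate}
\end{minipage}}
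\medskip

\begin{proposition}\label{prop:basis}
Step 2 stops after at most $d\log_2(1/\kappa)$ replacements. Afterwards, for $1\le i\le d$ and $u\in\X$,
\[
\|a_i\|\le\frac2{\kappa\delta},
\qquad
|\ip{a_i}{u-y_t}|\le\frac{2(\delta+\|u-y_t\|)}{\delta}.
\]
\end{proposition}

\begin{proof}
Replacing $v_i$ by $w$ multiplies $|\det(v_1,\dots,v_d)|$ by $|\ip{a_i}w|>2$. This quantity starts at $(\kappa\delta)^d$ and never exceeds $\delta^d$, which gives the first claim. At termination $|\ip{a_i}w|\le2$ on $W$. The set $W$ contains $\mathbb B(0,\kappa\delta)$ and, by convexity of $\X$, the vector $\delta(u-y_t)/(\delta+\|u-y_t\|)$.
\end{proof}

Each test in Step 2 consists of $2d$ linear optimizations over $W$. This set is convex, lies between $\mathbb B(0,\kappa\delta)$ and $\mathbb B(0,\delta)$, and has a separation oracle given by $P_\X$. The policy is therefore efficient. Like CWW, we regard convex subproblems as solved exactly.

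\subsection{Extension to general convex function sequences}

\begin{theorem}[Upper bound for general convex losses]\label{thm:convex}
Assume only (A1) and (A2), with gradient feedback. Run projected gradient descent in batches of a suitable length, with step size $1/\sqrt i$ in the $i$-th epoch of each batch. Then
\[
\sup_{f\in\mathcal F_{p,q}(V_T)}R^\pi(f)=O\Big(\max\big\{TV_T^{p/(3p+d)},\sqrt T\big\}\Big),
\]
with a constant depending only on $d,D,H,\sigma$.
\end{theorem}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We first bound how far the minimizer can move. We then show that a step of \eqref{eq:sgd} makes progress towards any point near the current minimizer, and finally sum over the epochs.

\subsection{A linear affinity bound}

\begin{lemma}\label{lem:aff}
Let $0<\alpha\le1$, and let $s,t$ be any two epochs.
\begin{enumerate}
\item[(a)] Under (A1) and (A2), $\;G_t(x_s^*)\le3HD\alpha+2\alpha^{-d/p}\|f_t-f_s\|_p$.
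\item[(b)] Under (A1)--(A5), $\;M\|x_s^*-x_t^*\|^2\le6LD^2\alpha^2+8\alpha^{-d/p}\|f_t-f_s\|_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be uniform on $\X$ and put $Z_t=(1-\alpha)x_t^*+\alpha U$. Then $\|Z_t-x_t^*\|\le\alpha D$. Also $Z_t$ is uniform on a subset of $\X$ of relative volume $\alpha^d$, so Jensen's inequality gives $\E|g(Z_t)|\le\alpha^{-d/p}\|g\|_p$ for continuous $g$. The same holds for $Z_s$. Take expectations in the identity
\[
G_t(Z_s)+G_s(Z_t)=G_t(Z_t)+G_s(Z_s)+(f_t-f_s)(Z_s)-(f_t-f_s)(Z_t)
\]
and drop $G_s(Z_t)\ge0$ to get
\begin{equation}\label{eq:aff}
\E G_t(Z_s)\le\E G_t(Z_t)+\E G_s(Z_s)+2\alpha^{-d/p}\|f_t-f_s\|_p .
\end{equation}
For (a), the two expectations on the right are at most $H\alpha D$ each, and $G_t(x_s^*)\le G_t(Z_s)+H\alpha D$. For (b), they are at most $L\alpha^2D^2/2$ each by \eqref{eq:growth}, and
\[
M\|x_s^*-x_t^*\|^2\le2M\|Z_s-x_t^*\|^2+2M\alpha^2D^2\le4G_t(Z_s)+2L\alpha^2D^2.\qedhere
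\]
\end{proof}

\subsection{Progress in one epoch}

Let $\E_t$ denote expectation given everything that happened before epoch $t$.

\begin{lemma}\label{lem:step}
In both models $\|x_t-y_t\|^2\le h_t$ and $\E_t\|g_t\|^2=O(n_th_t)$. Moreover, for all $u\in\X$,
\[
\ip{\E_tg_t}{y_t-u}\ge\tfrac M4\|y_t-u\|^2-O\big(h_t+\|u-x_t^*\|^2\big).
\]
\end{lemma}

\begin{proof}
Put $\rho=\|y_t-u\|$ and $b=\|u-x_t^*\|$. By (A5) and \eqref{eq:growth},
\begin{equation}\label{eq:true}
\ip{\nabla f_t(y_t)}{y_t-u}\ge\tfrac M2\rho^2+G_t(y_t)-G_t(u)\ge\tfrac M2\rho^2-\tfrac L2b^2 .
\end{equation}
This settles $k=1$, where $\E_tg_t=\nabla f_t(y_t)$, $\E_t\|g_t\|^2\le H^2+d\sigma^2$ and $n_th_t=1$.

Let $k=2$, so that $n_th_t=\delta^{-2}$. The second moment bound follows from $\|a_I\|\le2d/(\kappa\delta)$ and $\E_t\phi_t^2\le H^2+\sigma^2$. Since $v_i\in W$, the points $z_i=P_\X(y_t+v_i)$ satisfy $\|z_i-y_t\|\le\delta$ and $\|z_i-y_t-v_i\|\le\kappa\delta$. In particular $\|x_t-y_t\|^2\le h_t$. Expanding $\nabla f_t(y_t)$ in the basis $(a_i)$ gives
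\[
\E_tg_t-\nabla f_t(y_t)=\sum_{i=1}^d\Big[f_t(z_i)-f_t(y_t)-\ip{\nabla f_t(y_t)}{v_i}\Big]a_i .
\]
By convexity, (A4) and \eqref{eq:growth}, each bracket has absolute value at most
\[
\tfrac L2\delta^2+\kappa\delta\|\nabla f_t(y_t)\|\le\tfrac L2\delta\big(\delta+2\kappa(\rho+b)\big).
\]
Proposition~\ref{prop:basis} and $2dL\kappa=M/8$ now yield
\begin{align*}
\big|\ip{\E_tg_t-\nabla f_t(y_t)}{y_t-u}\big|
&\le dL(\delta+\rho)\big(\delta+2\kappa(\rho+b)\big)\\
&=\tfrac M8\rho^2+O\big((\rho+\delta)(\delta+b)\big)
\le\tfrac M4\rho^2+O(\delta^2+b^2),
\end{align*}
where the last step is the AM--GM inequality. Subtract this from \eqref{eq:true}.
\end{proof}

\subsection{Completing the proof}

Set $f_{T+1}=f_T$ and $Q_t(\tau)=\E\|y_t-x_\tau^*\|^2$. Projection does not increase the distance to $x_\tau^*$. Expanding the square in \eqref{eq:sgd} and applying Lemma~\ref{lem:step} with $u=x_\tau^*$ therefore gives
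\[
Q_{t+1}(\tau)\le\Big(1-\frac1{n_t}\Big)Q_t(\tau)+\frac{O(h_t+\|x_\tau^*-x_t^*\|^2)}{n_t}.
\]
Apply Lemma~\ref{lem:aff}(b) with $\alpha=\sqrt h$, and then the triangle inequality in $L_p$. For some constant $K=O(1)$ and all $\tau\ge t$ we obtain
\begin{equation}\label{eq:rec}
Q_{t+1}(\tau)\le\Big(1-\frac1{n_t}\Big)Q_t(\tau)+\frac{Kh_t+A_\tau-A_t}{n_t},
\qquad
A_t=Kh^{-d/(2p)}\sum_{s<t}\|f_{s+1}-f_s\|_p .
\end{equation}

Our potential is the largest mean squared distance to a present or future minimizer, less the variation spent before that minimizer appears:
\[
\Phi_t=\max_{t\le\tau\le T+1}\big\{Q_t(\tau)-(A_\tau-A_t)\big\}.
\]
Clearly $\Phi_t\ge Q_t(t)\ge0$ and $\Phi_1\le D^2$. Subtract $A_\tau-A_{t+1}$ from both sides of \eqref{eq:rec} and maximize over $\tau\ge t+1$:
\[
\Phi_{t+1}\le\Big(1-\frac1{n_t}\Big)\Phi_t+\frac{Kh_t}{n_t}+A_{t+1}-A_t .
\]
Multiply by $n_t$. Since $n_t\le h^{-k}$ and $n_t-1\le n_{t-1}-\frac12$, with $n_0=\frac12$,
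\[
\tfrac12\Phi_t\le n_{t-1}\Phi_t-n_t\Phi_{t+1}+Kh_t+h^{-k}(A_{t+1}-A_t).
\]
This telescopes, and \eqref{eq:mono} and \eqref{eq:param} give $h^{-k}A_{T+1}\le KTV_Th^{-k-d/(2p)}\le KTh$. Hence
\[
\sum_{t=1}^T\Phi_t\le D^2+2K\sum_{t=1}^Th_t+2KTh .
\]
Finally, $\E G_t(x_t)\le L(h_t+\Phi_t)$ by \eqref{eq:growth} and $\|x_t-y_t\|^2\le h_t$. As $h_t\le h+2t^{-1/k}$, we conclude that
\[
R^\pi(f)=O\Big(Th+\sum_{t=1}^Tt^{-1/k}\Big)=O(\mathcal R_k).
\]
This proves Theorem~\ref{thm:upper}. \qed

\section{Concluding remarks and open questions}\label{sec:concl}

One run of projected gradient descent attains the minimax regret of CWW up to a constant factor, and it needs only finite noise variance. We have not optimized the polynomial dependence on $d$ and $L/M$, and the value feedback policy solves several convex subproblems per epoch. Like the policies of CWW, ours are tuned using $V_T$. We do not address adaptation to an unknown budget, or their question of whether Theorem~\ref{thm:convex} is tight for finite $p$.

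\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct a random sequence in $\mathcal F_{p,q}(V_T)$ and bound the average regret of an arbitrary policy. The construction has two parameters, a width $\delta\in(0,1]$ and a batch length $n\in\{1,\dots,T\}$.

\subsection{The construction}

Translate $\X$ so that $\mathbb B(0,r)\subseteq\X$. Fix a smooth function $\psi$ supported in $\mathbb B(0,r)$ with $\psi(x)=\ip x{e_1}$ on $\mathbb B(0,r/2)$. Fix $\mu\in(M,L)$ with $\mu\max\{D,D^2/2\}<H$. For $|\theta|\le1$ let
\[
F_\theta(x)=\frac\mu2\|x\|^2-\mu c\,\theta\,\delta^2\psi(x/\delta).
\]
The mean feedback at $x$, which is $\nabla F_\theta(x)$ or $F_\theta(x)$, is affine in $\theta$. Denote its slope in $\theta$ by $m(x)$.

\begin{lemma}\label{lem:bump}
There is $c>0$, depending only on $d,r,D,\nu,H,L,M,\sigma$, such that:
\begin{enumerate}
\item $F_\theta$ satisfies (A2)--(A5), and its minimizer is $c\delta\theta e_1$;
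\item $\|F_\theta-F_{\theta'}\|_p\le\frac12|\theta-\theta'|\,\delta^{2+d/p}$;
\item $\|m(x)\|\le\sigma\delta^k$ for all $x\in\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The perturbation and its first two derivatives are bounded by a fixed multiple of $c$, uniformly in $\theta$ and $\delta$. So (A2), (A4) and (A5) hold for small $c$. If $c\le r/2$, then $\nabla F_\theta$ vanishes at $c\delta\theta e_1$. Condition (A3) follows if also $c\le r-\nu/T_0$, where $T_0$ is the least integer exceeding $\nu/r$.

The function $\psi(\cdot/\delta)$ is supported on at most a fraction $\delta^d$ of $\X$, so its $L_p$ norm is at most $\delta^{d/p}\sup|\psi|$. The slope $m(x)$ equals $-\mu c\delta\nabla\psi(x/\delta)$ for $k=1$ and $-\mu c\delta^2\psi(x/\delta)$ for $k=2$. Claims 2 and 3 follow for small $c$.
\end{proof}

Let $\xi_1,\xi_2,\dots$ be independent with density $\lambda(\xi)=\frac{15}{16}(1-\xi^2)^2$ on $[-1,1]$, and put $\xi_0=\xi_1$. Note that $\int(\lambda')^2/\lambda=\int_{-1}^115\xi^2\,d\xi=10$. Write each epoch as $t=(j-1)n+i$ with $1\le i\le n$, and set
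\[
f_t=F_{\theta_t},\qquad\theta_t=\Big(1-\frac in\Big)\xi_{j-1}+\frac in\,\xi_j .
\]
Let $w_t$ be the coefficient of $\xi_j$ in $\theta_t$. Thus $w_t=1$ in the first batch, where $\theta_t$ is constant, and $w_t=i/n$ afterwards. We always have $|\theta_{t+1}-\theta_t|\le2/n$. By Lemma~\ref{lem:bump} and \eqref{eq:mono}, every realization of $f$ lies in $\mathcal F_{p,q}(V_T)$ provided that
\begin{equation}\label{eq:budget}
n=T\qquad\text{or}\qquad\delta^{2+d/p}\le nV_T .
\end{equation}

\subsection{Regret in one epoch}

\begin{lemma}\label{lem:vt}
For every policy and every epoch $t=(j-1)n+i$, averaging also over $f$,
\[
\E G_t(x_t)\ge\frac M2\cdot\frac{c^2\delta^2w_t^2}{10+(i-1)\delta^{2k}} .
\]
\end{lemma}

\begin{proof}
Condition on the seed and on $\xi_1,\dots,\xi_{j-1}$. Each action is then a fixed function of the earlier observations. The joint density $\Lambda$ of $(\xi_j,\phi_1,\dots,\phi_{t-1})$ is $\lambda(\xi_j)$ times a product of Gaussian densities, of which only the last $i-1$ involve $\xi_j$. Hence
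\[
S:=\frac{\partial\log\Lambda}{\partial\xi_j}
=\frac{\lambda'(\xi_j)}{\lambda(\xi_j)}+\frac1{\sigma^2}\sum_{s=t-i+1}^{t-1}w_s\ip{\varepsilon_s}{m(x_s)} .
\]
Each $\varepsilon_s$ is centered and independent of $\xi_j$ and the past, so these terms are orthogonal. Lemma~\ref{lem:bump} gives $\E S^2\le10+(i-1)\delta^{2k}$.

Let $Y=\ip{x_t-x_t^*}{e_1}=\ip{x_t}{e_1}-c\delta\theta_t$. With the observations held fixed, $\partial Y/\partial\xi_j=-c\delta w_t$. Since $\Lambda$ vanishes at $\xi_j=\pm1$, integration by parts in $\xi_j$ gives
\[
\E[YS]=\int Y\,\frac{\partial\Lambda}{\partial\xi_j}=c\delta w_t .
\]
By Cauchy--Schwarz, $\E Y^2\ge c^2\delta^2w_t^2/\E S^2$. Now use $G_t(x_t)\ge\frac M2Y^2$ and remove the conditioning.
\end{proof}

\subsection{Completing the proof}

First take $\delta=\sqrt h$ and $n=\lceil h^{-k}\rceil\le T$, with $h$ as in \eqref{eq:param}. Either $h=T^{-1/k}$ and $n=T$, or $V_T=h^{k+1+d/(2p)}$. In both cases \eqref{eq:budget} holds. In Lemma~\ref{lem:vt} we have $(i-1)\delta^{2k}\le1$. Complete batches cover at least $T/2$ epochs, and the average of $w_t^2$ over each is at least $1/3$. The worst-case regret is therefore at least $Mc^2Th/132$. This accounts for both terms of $\mathcal R_2$ and the first term of $\mathcal R_1$.

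Next take $\delta=1$ and $n=T$. Then $w_t=1$ for all $t$, and the worst-case regret is at least
\[
\frac{Mc^2}2\sum_{t=1}^T\frac1{9+t}\ge\frac{Mc^2}{20}\log T .
\]
Theorem~\ref{thm:lower} follows with $c_0=Mc^2/132$. \qed

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

Here let $h=\max\{V_T^{p/(3p+d)},T^{-1/2}\}$. Use batches of length $n=\lceil h^{-2}\rceil\le T$, the last one possibly shorter, and let $s(t)$ be the first epoch of the batch containing $t$.

Within a batch we use the argument of \citet{Z}. Let $Q_i\le D^2$ be the mean squared distance from the $i$-th iterate of the batch to $x_{s(t)}^*$. If $t$ is the $i$-th epoch of the batch, convexity and expansion of the square give
\[
2\,\E\big[f_t(x_t)-f_t(x_{s(t)}^*)\big]\le\sqrt i\,(Q_i-Q_{i+1})+\frac{H^2+d\sigma^2}{\sqrt i}.
\]
Over a batch, the right side sums to at most $(D^2+2H^2+2d\sigma^2)\sqrt n$. There are at most $2T/n$ batches, so these terms contribute $O(T/\sqrt n)=O(Th)$.

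The rest of the regret is $\sum_tG_t(x_{s(t)}^*)$. By Lemma~\ref{lem:aff}(a) with $\alpha=h$, the triangle inequality and \eqref{eq:mono}, it is at most
\[
3HD\,Th+2h^{-d/p}\,n\,TV_T\le(3HD+4)\,Th,
\]
because $n\le2h^{-2}$ and $V_T\le h^{3+d/p}$. \qed

\end{document}
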